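# A Sharp Depth Threshold for Existence in Truncated-ADMM Identification of a Friction Coefficient

Claude

*Autonomous unpublished manuscript*

## Abstract

Mezzan, Ouakrim and Zafrar identify the friction coefficient of a scalar Tresca problem by minimizing a Tikhonov functional in which the state is replaced by $n$ steps of the alternating direction method of multipliers (ADMM). They state that a minimizer exists for every $n$. We determine the true range of this statement, for the iteration started at zero and on the $L^2$-closure of the admissible set. A minimizer always exists if $n\le2$. For every $n\ge3$, existence fails on an $H^1$-open set of observations. This holds for all penalty and regularization parameters, every nonzero smooth load $f\ge0$, and every smooth domain whose friction boundary is a union of boundary components.

Iterating longer does not help. On the unit ball of $\mathbb R^3$, for every penalty and every sufficiently small regularization parameter, one noise-free data set has no minimizer at any depth $n\ge3$, although the untruncated problem is uniquely solvable. On the authors' benchmark square, with their parameters and an oscillatory load, the same holds for $n=3$ and all large $n$. There a bound $M$ on the $H^1$-seminorm of the coefficient leaves an optimality gap of exact order $1/M$. We also give the exact relaxation, whose solutions mix at most $n-1$ friction values at each point for $n\ge2$.

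## 1. Introduction

Friction thresholds in contact mechanics usually have to be inferred from the displacements they produce. The forward model is a variational inequality of the second kind, so each evaluation of a least-squares functional requires an iterative solver. It is therefore attractive to stop the solver after $n$ steps and optimize the truncated functional.

Identification with the exact inequality is studied by Gwinner [8]. Burman, Knöller, Oksanen and Rupp [1] treat a smoothed Tresca law with a finite-dimensional unknown. Franceschi et al. [5] analyze truncated bilevel problems over compact finite-dimensional parameter sets, where continuity gives existence. Mezzan, Ouakrim and Zafrar [11] use truncated ADMM for a coefficient in function space. Their Proposition 2 asserts that every truncated problem has a minimizer, and their Theorem 1 concerns the convergence of these minimizers.

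The existence proof in [11] passes to a weak limit of coefficients inside the iteration. This is valid for the exact state, but the thresholding step of ADMM is a nonlinear pointwise function of the coefficient. We show that the conclusion itself fails, even after the admissible set has been closed. All our results concern the zero initial pair.

- **Relaxation and existence.** On Lipschitz domains the infimum is attained by a Young measure, which has at most $n-1$ atoms at each point if $n\ge2$. Ordinary minimizers exist for $n\le2$ (Theorem 1).
- **Failure at every greater depth.** For smooth geometry and any nonzero smooth load $f\ge0$, existence fails at each $n\ge3$ on an open set of observations (Theorem 4).
- **Failure along the whole sequence.** For loads associated with a high Steklov mode and small regularization, one noise-free data set has no minimizer for any large $n$. On the three-dimensional ball we reach every $n\ge3$, for every penalty (Theorem 5 and Corollary 6).
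- **A sharp lower bound.** On the square of [11], with an oscillatory load and at the depths where we prove nonexistence, reaching the infimum within $\eta$ requires an $H^1$-seminorm of order $1/\eta$, and this order suffices (Theorem 8).

Nonexistence caused by oscillation is classical in coefficient control; see Murat [13]. The closest example we know is Wachsmuth's unsolvable problem with an $L^0$ control cost [17, Section 4.5]. In those works the loss of weak lower semicontinuity belongs to the model. Here the solver creates it in a problem that has minimizers. Our relaxation is a discrete-time instance of the known connection between averaged stop operators and Prandtl–Ishlinskii hysteresis [6]. The reduced energy in Section 5 is of the type studied by Müller [12], and its lower bound uses the interpolation argument of Choksi, Kohn and Otto [3]. The main new step is a comparison of the ADMM functional with that energy on the entire admissible set.

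Section 2 fixes the setting and Section 3 gives the relaxation. Section 4 contains the two constructions. Section 5 treats the benchmark geometry, and Section 6 concludes.

## 2. Formulation of the Exact and Truncated Problems

Let $\Omega$ be a bounded Lipschitz domain in $\mathbb R^2$ or $\mathbb R^3$ with boundary $\Gamma$. Let $\Gamma_0\subset\Gamma$ be relatively open, possibly empty, with relative boundary of measure zero. Assume that $\Gamma_f=\Gamma\setminus\Gamma_0$ has positive measure. Set
$$V=\{v\in H^1(\Omega):v=0\text{ on }\Gamma_0\},\qquad a(u,v)=\int_\Omega(\nabla u\cdot\nabla v+uv).$$
The norm and inner product of $H=L^2(\Gamma_f)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. Unlabelled integrals are over $\Gamma_f$.

### 2.1. The Direct Problem

**Problem $(PV)$.** *Given $f\in L^2(\Omega)$ and $0\le g\in H$, find the minimizer $u_g\in V$ of $\frac12a(v,v)-\int_\Omega fv+\int g|v|$.*

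Fix a penalty $\rho>0$. For $w\in H$, let $Rw=\rho u|_{\Gamma_f}$, where $u\in V$ solves
$$a(u,v)+\rho\langle u,v\rangle=\langle w,v\rangle\qquad\forall v\in V.$$
Define $\psi\in H$ in the same way, with right-hand side $\int_\Omega fv$.

The operator $R$ is compact, self-adjoint and injective. By the maximum principle, $|Rw|\le R|w|$. Its eigenvalues are $\rho/(\rho+\sigma_i)$, where $0<\sigma_1\le\sigma_2\le\cdots\to\infty$ are the Steklov eigenvalues of $a(u,v)=\sigma\langle u,v\rangle$. Put
$$T=\sum_{i\ge0}R^i,\qquad S=RT=T-I,\qquad L=\|T\|=1+\rho/\sigma_1.$$
By the multiplier form of $(PV)$ [7], the scaled trace $y_g=\rho u_g|_{\Gamma_f}$ is characterized by the existence of $\lambda\in H$ with
$$y_g=T\psi-S\lambda,\qquad|\lambda|\le g,\qquad\lambda y_g=g|y_g|.\tag{2.1}$$

### 2.2. The Inverse Problem and Its Truncation

Let $P_\gamma$ be the projection of $\mathbb R$ onto $[-\gamma,\gamma]$. The iteration of [11], started from $\phi^0=\lambda^0=0$, is
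$$a(u^{k+1},v)+\rho\langle u^{k+1},v\rangle=\int_\Omega fv+\langle\rho\phi^k-\lambda^k,v\rangle\qquad\forall v\in V,$$
$$\lambda^{k+1}=P_g(\lambda^k+\rho u^{k+1}),\qquad\rho\phi^{k+1}=\lambda^k+\rho u^{k+1}-\lambda^{k+1}.$$
With $y^k=y_g^k=\rho u^k|_{\Gamma_f}$ and $y^0=\lambda^{-1}=0$, it becomes
$$y^{k+1}=\psi+R(y^k+\lambda^{k-1}-2\lambda^k),\qquad\lambda^k=P_g(\lambda^{k-1}+y^k).\tag{2.2}$$
In particular $y^1=\psi$, and
$$y^n=T\psi-S(2\lambda^{n-1}-\lambda^{n-2}+y^n-y^{n-1}).\tag{2.3}$$

Let $u_d\in H$ and $\varepsilon,g_0>0$, and put $y_d=\rho u_d$, $\alpha=\varepsilon\rho^2$. Multiplied by $\rho^2$, the two functionals of [11] are
$$\mathcal J(g)=\tfrac12\|y_g-y_d\|^2+\tfrac\alpha2\|g\|^2,\qquad\mathcal J_n(g)=\tfrac12\|y_g^n-y_d\|^2+\tfrac\alpha2\|g\|^2.$$
The admissible set of [11], including its standing positivity assumption, and the closure of that set in $H$ are
$$F=\{g\in H^1(\Gamma_f):g>0\text{ a.e.},\ \|g\|\le g_0\},\qquad K=\{g\in H:g\ge0,\ \|g\|\le g_0\}.$$

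**Problems $(IP)$ and $(IP)^n$.** *Minimize $\mathcal J$, respectively $\mathcal J_n$, over $K$.*

Problem $(IP)$ always has a solution. Indeed, $a(u_g-u_{\tilde g},u_g-u_{\tilde g})\le\langle g-\tilde g,|u_{\tilde g}|-|u_g|\rangle$, so compactness of the trace makes $g\mapsto u_g$ weak-to-strong continuous.

Since $\mathcal J_n$ is continuous on $K$, its infima over $F$ and $K$ agree. Nonexistence in $K$ therefore implies nonexistence in $F$.

## 3. Relaxation of the Truncated Problems

A Young measure is a measurable family $\mu=(\mu_x)_{x\in\Gamma_f}$ of probability measures on $[0,\infty)$ with $\|\mu\|^2:=\iint\gamma^2\,d\mu_x(\gamma)<\infty$. We call it admissible if $\|\mu\|\le g_0$. A bar denotes the average with respect to $\mu_x$. The standard facts (Y1) and (Y2) used below are stated in the Appendix.

Define
$$\lambda^k(x,\gamma)=P_\gamma\big(\lambda^{k-1}(x,\gamma)+y_\mu^k(x)\big),\qquad y_\mu^{k+1}=\psi+R(y_\mu^k+\bar\lambda^{k-1}-2\bar\lambda^k),$$
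with zero initial values, and let $\mathcal J_n(\mu)=\frac12\|y_\mu^n-y_d\|^2+\frac\alpha2\|\mu\|^2$.

**Theorem 1.** *For every $n\ge1$,*
$$\inf_K\mathcal J_n=\min_{\|\mu\|\le g_0}\mathcal J_n(\mu).$$
*If $n\ge2$, every minimizing $\mu_x$ consists of at most $n-1$ atoms for a.e. $x$. Problems $(IP)^1$ and $(IP)^2$ always have solutions.*

**Proof.** *Relaxation.* Let $g_i$ generate $\mu$. Since $P_\gamma$ is nonexpansive,
$$|\lambda_{g_i}^k-\lambda^k(\cdot,g_i)|\le\sum_{j\le k}|y_{g_i}^j-y_\mu^j|,\qquad|\lambda^k(\cdot,\gamma)|\le\gamma.$$
If $y_{g_i}^j\to y_\mu^j$ in $H$ for $j\le k$, it follows that $\lambda_{g_i}^j\rightharpoonup\bar\lambda^j$ for $j\le k$. Compactness of $R$ then gives $y_{g_i}^{k+1}\to y_\mu^{k+1}$. By induction, $y_{g_i}^n\to y_\mu^n$.

Applying (Y1) to a minimizing sequence gives an admissible $\mu$ with $\mathcal J_n(\mu)\le\inf_K\mathcal J_n$. For any admissible $\mu$, the sequence in (Y2), multiplied by factors tending to one so that it lies in $K$, gives the reverse inequality.

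*Number of atoms.* Fix a minimizer $\mu$ and a point $x$. Each $\lambda^k(x,\cdot)$ is 1-Lipschitz, by induction, because it is the median of $-\gamma$, $\gamma$ and $\lambda^{k-1}(x,\gamma)+y_\mu^k(x)$. It is also bounded. Hence
$$\gamma\mapsto\gamma-|\lambda^{k-1}(x,\gamma)+y_\mu^k(x)|$$
is continuous and nondecreasing, and has a first zero $\tau_k(x)$, measurable in $x$. On $[0,\tau_k]$ we have $\lambda^k=\pm\gamma$ with a fixed sign. Beyond $\tau_k$ we have $\lambda^k=\lambda^{k-1}+y_\mu^k$.

Put $\tau=\max_{k<n}\tau_k$. The points $\tau_k$ cut $[0,\tau]$ into at most $n-1$ intervals, on each of which $\lambda^1,\dots,\lambda^{n-1}$ are affine. These functions are constant on $[\tau,\infty)$. Move the mass of $(\tau,\infty)$ to $\tau$, and then move the mass of each interval to its barycenter. This preserves $\bar\lambda^1,\dots,\bar\lambda^{n-1}$, and hence $y_\mu^n$. It strictly lowers the second moment wherever it changes $\mu_x$. By minimality, it changes nothing.

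For $n=2$ the minimizer is therefore a function. For $n=1$ take $g=0$. ∎

## 4. Expansion of the Iterates and Nonexistence Analysis

### 4.1. An Exact Expansion

From now on,
$$t=|\psi|,\qquad\chi=\operatorname{sign}\psi,\qquad v=g-t,\qquad d_j=g-\chi\lambda^j,$$
with $\chi=1$ where $\psi=0$. By (2.2),
$$d_1=v_+,\qquad0\le d_j\le2g,\qquad d_j\le(d_{j-1}-\chi y^j)_+.\tag{4.1}$$
We call $d_2,\dots,d_{n-1}$ the *defects*.

For $k\ge2$ define
$$C_{k,k-1}=-2R,\qquad C_{k,j}=R^{k-1-j}(I-2R)\quad(1\le j\le k-2),$$
$$D_k=\tfrac12C_{k,1},\qquad B_k=-D_k-\sum_{j=2}^{k-1}C_{k,j}.$$
Summation gives $B_k=RA_k$, where
$$A_2=I,\qquad A_k=I+R+\dots+R^{k-2}+\tfrac12R^{k-3}\quad(k\ge3).$$
Thus $\|A_k^{-1}\|\le1$ and $|A_kw|\le\frac32T|w|$. We use the same letters for the corresponding polynomials.

For $n\ge3$ and $p\in H$, set
$$c_j=\chi C_{n,j}p,\qquad q=\chi B_np,\qquad\beta=\chi D_np,\qquad\ell=\sum_{j=2}^{n-1}c_jd_j,$$
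$$h(x,\gamma)=\tfrac12\gamma^2-q\gamma-\beta\big(|\gamma-t|-t\big).$$

**Lemma 2.** *For $k\ge2$,*
$$y^k=(I-R^{k-1})\psi-B_k(\chi v)-D_k(\chi|v|)-\sum_{j=2}^{k-1}C_{k,j}(\chi d_j).\tag{4.2}$$
*For $n\ge3$, with a constant independent of $g$,*
$$\mathcal J_n(g)=\mathrm{const}+\tfrac12\|y^n-y_d-\alpha p\|^2+\alpha\int\big(h(\cdot,g)-\ell\big),\tag{4.3}$$
$$h(\cdot,g)-\ell=\tfrac12g^2+\sum_{j=1}^{n-1}c_j\chi\lambda^j.\tag{4.4}$$
*The same formulas, with the same constant, hold for Young measures after pointwise terms are averaged.*

**Proof.** Solving (2.2) gives $y^k=\sum_{i=0}^{k-1}R^i\psi+\sum_{j=1}^{k-1}C_{k,j}\lambda^j$. Substituting
$$\chi\lambda^1=\min(g,t)=t+\tfrac12(v-|v|),\qquad\chi\lambda^j=t+v-d_j\quad(j\ge2)$$
yields (4.2) and (4.4). For (4.3), expand the square and use
$$\langle p,y^n\rangle=\mathrm{const}+\sum_j\int c_j\chi\lambda^j.\qquad∎$$

Where $q=t$ and $0<\beta<t$, we have $h=\frac12(|\gamma-t|-\beta)^2+\mathrm{const}$. The first thresholding step has thus produced a double well. The work lies in showing that no coefficient can do better by creating defects.

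### 4.2. Nonexistence at a Prescribed Depth

In this subsection we fix $n\ge3$ and assume:

**(S)** *$\Gamma$ is of class $C^\infty$, and $\Gamma_f$ is a union of components of $\Gamma$.*

Then $R$ is an elliptic pseudodifferential operator of order $-1$ with principal symbol $\rho/|\xi|$ [15, Chapter 7]. Consequently, $R:H^s\to H^{s+1}$ is an isomorphism, $R:L^4\to W^{1,4}\subset C$ is bounded, and $\Delta_\Gamma R^2+\rho^2I$ is compact on $H$. All these spaces are on $\Gamma_f$, and $\Delta_\Gamma$ is the Laplace–Beltrami operator.

Let $\Phi$ be rational with no poles in $[0,1]$. Writing $\Phi(z)=\Phi(0)+\Phi'(0)z+z^2\Phi_2(z)$ and using $H^2\subset C$, we see that
$$\Phi(R)-\Phi(0)I:L^4\to C\quad\text{is bounded}.\tag{4.5}$$

Let $f\in C^\infty(\overline\Omega)$ be nonnegative and nonzero. By the strong maximum principle and Hopf's lemma, $\psi=t$ and all $R^it$ are smooth and strictly positive.

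**Lemma 3.** *The following holds for all sufficiently small $\delta>0$, with a threshold independent of $\varepsilon$ and $u_d$. Suppose that $q=B_np$ is continuous and*
$$\|q\|_{L^4}<\delta,\qquad-\delta<q<t+\delta.\tag{4.6}$$
*Then $\beta<t$, and the minimizers of $h(x,\cdot)$ on $[0,\infty)$ are characterized by*
$$(q-t)(\gamma-t)\ge0,\qquad|\gamma-t|=\min\{t,(|q-t|+\beta)_+\}.\tag{4.7}$$
*Any $\mu$ carried by these minimizers is admissible and has zero defects. If also $y_d=y_\mu^n-\alpha p$, then every solution $g$ of $(IP)^n$ satisfies (4.7) a.e., has zero defects, and has $y_g^n=y_\mu^n$.*

**Proof.** *The pointwise problem.* Apply (4.5) to $D_n/B_n$ and $C_{n,j}/B_n$. With $c^+=\sum_{j=2}^{n-1}(c_j)_+$ we obtain, uniformly on $\Gamma_f$,
$$\begin{aligned}\beta&=q/3+O(\delta),&c^+&=O(\delta)&&(n=3),\\ \beta&=O(\delta),&c^+&\le t+O(\delta)&&(n\ge4).\end{aligned}$$
In particular $\beta<t$. Moreover $\|\beta\|+\sum_j\|c_j\|=O(\delta)$.

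For $v=\gamma-t>t$,
$$h(x,\gamma)-c^+(\gamma-2t)-h(x,t)=\tfrac12v^2+(t-q-\beta)v-c^+(v-t)>0.\tag{4.8}$$
Indeed, the middle expression is at least $(\frac16-O(\delta))v^2$ for $n=3$. For $n\ge4$ it is at least $(\frac14-O(\delta))v^2$, since $t(v-t)\le v^2/4$. So the minimizers lie in $|v|\le t$. There $h=\frac12v^2-(q-t)v-\beta|v|+\mathrm{const}$, which gives (4.7).

*Small coefficients.* By (2.2), the first $n$ iterates are bounded in $L^\infty$ independently of $g$. Also $|\lambda^j|\le g$. Thus $\lambda^j\to0$ in $L^4$ as $\|g\|\to0$, and
$$y_g^k\to t+Rt+\dots+R^{k-1}t\quad\text{uniformly},\qquad k\le n.\tag{4.9}$$
For small $\|g\|$ we therefore have $y_g^k\ge t$ for $1\le k\le n$. By (4.1), the defects are then at most $(g-2t)_+$. The same holds for Young measures.

Comparison with $h(x,0)=0$ shows that minimizers satisfy $\gamma\le2(|q|+|\beta|)$. Hence $\|\mu\|=O(\delta)$, so $\mu$ is admissible and has zero defects.

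*Global comparison.* Let $g$ solve $(IP)^n$. Theorem 1 gives $\mathcal J_n(g)\le\mathcal J_n(\mu)$. By (4.3),
$$\tfrac1{2\alpha}\|y_g^n-y_\mu^n\|^2+\int\big(h(\cdot,g)-\ell\big)\le\int\min_\gamma h\le0.$$
Now (4.4) yields $\|g\|\le2\sum_j\|c_j\|=O(\delta)$. Hence the defects of $g$ vanish where $g\le2t$, and (4.8) gives $h(\cdot,g)-\ell>\min_\gamma h$ elsewhere. The last display therefore forces $y_g^n=y_\mu^n$, $g\le2t$, and $h(\cdot,g)=\min_\gamma h$ a.e. ∎

**Theorem 4.** *Assume (S), and let $f\in C^\infty(\overline\Omega)$ be nonnegative and nonzero. For all $n\ge3$ and $\rho,\varepsilon,g_0>0$, there is a nonempty open set of observations $u_d\in H^1(\Gamma_f)$ for which $(IP)^n$ has no solution.*

*If $g_0\ge\|\psi\|$ and $\varepsilon$ is sufficiently small, depending on $n$ and the other data, this set contains the exact trace of $u_{g^\dagger}$ for a smooth $g^\dagger\in F$ with $g^\dagger>0$ and $u_{g^\dagger}>0$ everywhere on $\Gamma_f$.*

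The second statement shows that the failure occurs for noise-free data satisfying the identifiability hypothesis of [11].

**Proof.** *Construction.* The rational function $\Phi=D_n/B_n$ is nonconstant, and $R$ has infinitely many eigenvalues. Hence, for some $x_0\in\Gamma_f$, the functional
$$\Lambda w=[(\Phi(R)-\Phi(0)I)w](x_0)$$
is nonzero. It is bounded on $L^4$ by (4.5). So there is a smooth $\varphi$, vanishing near $x_0$, with $\Lambda\varphi>0$.

Set $q=\eta\varphi+t\zeta$, where $0\le\zeta\le1$ is smooth and equals one near $x_0$. Choose first $\eta>0$ small, and then the support of $\zeta$ small. Then (4.6) holds and $\Lambda q>0$. Let $p=B_n^{-1}q$, which is smooth. Since $\Phi(0)\ge0$, we have $q=t$ and $0<\beta<t$ on a neighborhood $U$ of $x_0$.

Let $\mu_x$ give equal weight to the one or two solutions of (4.7). Put $y_d=y_\mu^n-\alpha p\in H^1(\Gamma_f)$. On $U$ we have $\bar v=0$ and $\overline{|v|}=\beta$.

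Suppose that $y_{d,i}\to y_d$ in $H^1$ and that each corresponding problem has a solution $g_i$. A contradiction will prove the first statement.

*Perturbation of $p$.* For a Young measure $\mu'$, let $\tilde y_{\mu'}$ be the right side of (4.2) for $k=n$, with the defects omitted. It is affine in $\mu'$. By (Y1) and (Y2), the convex functional
$$\tfrac12\|\tilde y_{\mu'}-y_{d,i}\|^2+\tfrac\alpha2\|\mu'\|^2$$
has a minimizer $\mu_i$ among all Young measures. Put $\alpha p_i=\tilde y_{\mu_i}-y_{d,i}$. The optimality condition is
$$\langle p_i,\tilde y_{\mu'}-\tilde y_{\mu_i}\rangle+\tfrac12\big(\|\mu'\|^2-\|\mu_i\|^2\big)\ge0\qquad\forall\mu'.$$
It says that $\mu_i$ is carried by the minimizers of the function $h$ built from $p_i$.

The pair $(\mu,p)$ satisfies the same condition. Adding the two gives $\|\tilde y_{\mu_i}-\tilde y_\mu\|\le\|y_{d,i}-y_d\|$, so $p_i\to p$ in $H$. As $\|\mu_i\|$ is bounded, $p_i$ is bounded in $H^1$. Therefore $q_i=B_np_i$ and $\beta_i=D_np_i$ are bounded in $H^2$ and converge uniformly to $q$ and $\beta$. Lemma 3 thus applies to $p_i$ for large $i$.

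*Contradiction.* Write $v_i=g_i-t$. By (4.7), $|v_i|\to\overline{|v|}$ in $L^\infty$. By Lemma 3 and (4.2),
$$\alpha(p_i-p)=-B_n(v_i-\bar v)-D_n\big(|v_i|-\overline{|v|}\big)-(y_{d,i}-y_d).$$
The last two terms tend to zero in $H^1$. Since $B_n$ is injective and $v_i$ is bounded, $v_i\rightharpoonup\bar v$. Apply $\Delta_\Gamma B_n$ and use the compactness of $\Delta_\Gamma B_n^2+cI$, where $c=\rho^2A_n(0)^2$. With $W_i=q_i-q$, we get
$$\alpha\Delta_\Gamma W_i=c(v_i-\bar v)+o(1)\quad\text{in }H.$$

Fix a nonzero $0\le\zeta_0\in C_c^\infty(U)$. On its support, $W_iv_i\ge0$ and $v_i\ne0$ for large $i$. Also $\Delta_\Gamma W_i=0$ a.e. on $\{W_i=0\}$, because $W_i\in H^2$. Kato's inequality $\Delta_\Gamma|W|\ge\operatorname{sign}(W)\Delta_\Gamma W$ [9] therefore gives
$$\alpha\int|W_i|\Delta_\Gamma\zeta_0\ge\alpha\int\zeta_0\operatorname{sign}(v_i)\Delta_\Gamma W_i\longrightarrow c\int\zeta_0\beta>0.$$
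The left side tends to zero, a contradiction.

*Exact data.* Neither $p$ nor $\mu$ depends on $\varepsilon$. By (2.3),
$$y_d=T\psi-S(G+\alpha S^{-1}p),\qquad G=2\bar\lambda^{n-1}-\bar\lambda^{n-2}+y_\mu^n-y_\mu^{n-1}.$$
Zero defects give $0\le2\bar\lambda^{n-1}-\bar\lambda^{n-2}\le2\bar\gamma$. By (4.9), if $\delta$ was chosen small, $G$ is bounded, has a positive lower bound, and is close to $R^{n-1}t$ in $H$. In particular $\|G\|<\|t\|\le g_0$.

For small $\alpha$, the function $G+\alpha S^{-1}p$ is likewise bounded, has a positive lower bound, and has norm less than $g_0$. Moreover $y_d\ge t/2$. Approximate $G+\alpha S^{-1}p$ in $L^4$ by smooth, strictly positive $g^\dagger\in F$. Then $T\psi-Sg^\dagger$ approximates $y_d$ in $H^1$ and uniformly. It is eventually positive, and then equals $y_{g^\dagger}$ by (2.1). ∎

### 4.3. One Data Set for All Large Depths

The observations in Theorem 4 depend on $n$. We now remove this dependence. Define the nondecreasing function
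$$\theta(\delta)=\sup_{0<\|w\|\le\delta}\frac{\|t\,\mathbf 1_{\{Sw>t\}}\|}{\|w\|},\qquad0<\delta\le\infty.$$
Then
$$\theta(\infty)\le\|S\|,\qquad\lim_{\delta\to0}\theta(\delta)=0.\tag{4.10}$$
Indeed, the numerator is at most $\|\mathbf 1_ZSw\|$ with $Z=\{0<t<Sw\}$. Chebyshev's inequality gives $|Z|\le|\{0<t<\sqrt\delta\}|+\|S\|^2\delta$. Finally, compactness of $S$ implies that $\|\mathbf 1_ZS\|\to0$ as $|Z|\to0$.

**Theorem 5.** *Let $\psi\ne0$ be a Steklov eigenfunction with eigenvalue $\sigma\ge9\rho$. Assume $2\|\psi\|\le g_0$ and $\varepsilon\sigma^2\le10^{-4}$. Let $u_d$ be the exact trace for $g^\dagger=(1+\varepsilon\sigma^2)t$.*

1. *Problem $(IP)$ has the unique solution $g=t$.*
2. *There is $n_0$ such that $(IP)^n$ has no solution for $n=3$ or for any $n\ge n_0$. For each such $n$ there are $\omega\in(0,\frac13)$ and $m\in(-1,1)$ such that, with*
$$e=\big||g-t|-\omega t\big|,\qquad\xi=\chi\big(g-(1+m\omega)t\big),$$
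*one has*
$$c_n'\big(\|R\xi\|^2+\|e\|^2\big)\le\mathcal J_n(g)-\inf_K\mathcal J_n\le c_n''\big(\|R\xi\|^2+\|e\|^2\big)\tag{4.11}$$
*for all $g\in K$, with positive constants independent of $g$.*
3. *If $\theta(\infty)\le(18000L)^{-1}$, one can take $n_0=3$.*

**Proof.** Write $R\psi=r\psi$ and $S\psi=s\psi$. Then $r\le\frac1{10}$, $s=\rho/\sigma\le\frac19$, and $\alpha=\varepsilon\sigma^2s^2$. Except at one marked place, we use only $\varepsilon\sigma^2\le1$.

*Step 1: The exact problem.* By (2.1), $y_d=(1-\alpha/s)\psi$. The quadratic functional
$$Q(\lambda)=\tfrac12\|T\psi-S\lambda-y_d\|^2+\tfrac\alpha2\|\lambda\|^2$$
has zero gradient at $\psi$. Hence $Q(\lambda)\ge Q(\psi)+\frac\alpha2\|\lambda-\psi\|^2$. If $|\lambda|\le g$, then $\langle\lambda,\psi\rangle\le\langle g,t\rangle$, and so
$$\tfrac12\|T\psi-S\lambda-y_d\|^2+\tfrac\alpha2\|g\|^2\ge Q(\psi)+\tfrac\alpha2\|g-t\|^2.\tag{4.12}$$
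Since $y_t=\psi$ and $\mathcal J(t)=Q(\psi)$, part 1 follows.

*Step 2: A two-phase candidate.* Fix $n\ge3$ and put $b_k=B_k(r)$, $\delta_k=D_k(r)$. Then $b_k+|\delta_k|\le3r$ and $0<b_n-s<\frac12r^{n-2}$. Set
$$p=\frac\psi{b_n},\qquad\omega=\frac{\delta_n}{b_n},\qquad m=\frac{\alpha(b_n-s)}{sb_n\delta_n}-\frac{2r}{1-2r}-\omega.$$
For $n=3$ we have $\omega=(1-2r)/(3+2r)<\frac13$. For $n\ge4$ we have $\omega\le\frac12r^{n-3}\le\frac1{20}$. The first term of $m$ lies in $(0,1/(1-2r))$, so $-\frac7{12}<m<1$.

Let $\mu_x$ give mass $(1\pm m)/2$ to $(1\pm\omega)t(x)$. This measure is admissible. Induction in (4.1) and (4.2) shows that its defects vanish and that, for $k\ge2$,
$$y_\mu^k=\eta_k\psi,\qquad\eta_k=1-r^{k-1}-\omega(b_km+\delta_k)\ge0.9-0.3\omega>\omega.$$

The choice of $m$ gives $y_\mu^n=y_d+\alpha p$. Moreover $q=t$ and $\beta=\omega t$. With $Y=y_g^n-y_\mu^n$, formula (4.3) becomes
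$$E(g):=\mathcal J_n(g)-\mathcal J_n(\mu)=\tfrac12\|Y\|^2+\tfrac\alpha2\|e\|^2-\alpha\int\ell.\tag{4.13}$$
Here $c_{n-1}=-2rt/b_n\in[-2t,0]$. The other $c_j$ are nonnegative, with sum at most $t$.

It suffices to prove (4.11) with $E(g)$ as the middle term. Then $E\ge0$, so $\mathcal J_n(\mu)=\inf_K\mathcal J_n$ by Theorem 1. A minimizer would have $e=\xi=0$, which is impossible because $|m|<1$ and $t\not\equiv0$.

*Step 3: The defects and the upper bound.* Define
$$Z_k=\Big\{\max_{j\le k}|y_g^j-y_\mu^j|>t/20\Big\},\qquad N_k=\|t\mathbf 1_{Z_k}\|,\qquad N=N_n.$$
Note that $N_1=0$. For $j\ge2$, (4.1) gives $d_j\le(e-\kappa t)_+$ outside $Z_j$, where $\kappa=0.85-1.3\omega$. We have $\kappa>0.4$, and $\kappa>\frac34$ if $n\ge4$. Everywhere, $d_j\le2g\le3t+2e$. Consequently,
$$d_j\le2e+3t\mathbf 1_{Z_j},\qquad td_j\le\max\Big\{\frac13,\frac1{4\kappa}\Big\}e^2+6t^2\mathbf 1_{Z_j}.\tag{4.14}$$

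Subtract (4.2) for $\mu$ from (4.2) for $g$. The absolute values of the coefficients of any fixed power of $R$ in the $C_{k,j}$ sum to at most three. Those of $D_k$ are at most one. Thus
$$y_g^k-y_\mu^k=-A_kR\xi+Rw_k,\qquad|w_k|\le9T(e+t\mathbf 1_{Z_{k-1}}).\tag{4.15}$$
It follows that
$$t<30\,T|R\xi|+180\,S(e+t\mathbf 1_{Z_{k-1}})\quad\text{on }Z_k,\tag{4.16}$$
$$\|R\xi\|\le\|Y\|+9L(\|e\|+N).\tag{4.17}$$

Taking norms in (4.16) and iterating gives $N\le C(\|R\xi\|+\|e\|)$, with $C$ depending on $n$. By (4.15), the same bound holds for $\|Y\|$. Since $-\ell\le2td_{n-1}$, the upper bound follows from (4.13) and (4.14).

*Step 4: The lower bound for $n=3$.* Here $-\ell=2rtd_2/b_3\ge0$. From $d_2\le3t+2e$ we get $\|d_2\|^2\le6\int td_2+4\|e\|^2$. By (4.2), $\|R\xi\|\le\|Y\|+\|e\|+2\|d_2\|$. The lower bound now follows from (4.13).

*Step 5: The lower bound for $n\ge4$ under a local condition.* Put $X=\|\xi\|+\|e\|$ and assume
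$$\theta(3000LX)\le(18000L)^{-1}.\tag{4.18}$$
By (4.16), $Z_k\subset\{Sw>t\}$ for $w=180(|\xi|+e+t\mathbf 1_{Z_{k-1}})$. If $N_{k-1}\le X$, then $\|w\|\le360X$, and (4.18) gives $N_k\le X$. Hence $N\le X$, and $\|Y\|\le18LX$ by (4.15). These bounds do not depend on $n$.

Next, $R\xi=-A_n^{-1}Y+RA_n^{-1}w_n$. Insert this in (4.16) and use $T=I+S$. At each point of $Z_n$, either $t<60|A_n^{-1}Y|$ or $t<Sw$, where now
$$w=60|A_n^{-1}Y|+60|A_n^{-1}w_n|+360(e+t\mathbf 1_{Z_n}).$$
We have $\|w\|\le60\|Y\|+900L(\|e\|+N)\le3000LX$. By (4.18),
$$N\le60\|Y\|+\tfrac1{20}(\|Y\|+\|e\|+N),\quad\text{so}\quad N\le64\|Y\|+\tfrac1{19}\|e\|.\tag{4.19}$$

On the other hand, (4.13) and (4.14) give
$$E(g)\ge\tfrac12\|Y\|^2+\tfrac\alpha6\|e\|^2-6\alpha N^2.\tag{4.20}$$
By (4.19), $6N^2\le5\cdot10^4\|Y\|^2+\frac1{24}\|e\|^2$. **Only here** do we use $\varepsilon\sigma^2\le10^{-4}$. It gives $\alpha<2\cdot10^{-6}$, and therefore
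$$E(g)\ge\tfrac14\|Y\|^2+\tfrac\alpha8\|e\|^2.\tag{4.21}$$
Together with (4.17) and (4.19), this is the lower bound. Under the hypothesis of part 3, condition (4.18) holds for all $g$, so part 3 is proved.

*Step 6: Localization for large $n$.* We use the standard Douglas–Rachford residual estimate [10], [4, Fact 1.2]. The variables $z^k=\lambda^{k-1}+y^k$ satisfy $z^0=0$ and $z^{k+1}=\mathcal Gz^k$, where
$$2\mathcal Gz-z=2\psi+(I-2R)(2P_gz-z).$$
The right side is nonexpansive, so $\mathcal G$ is firmly nonexpansive. By (2.1) it has the fixed point $z=\lambda+y_g$, with $\|z\|\le L(\|\psi\|+g_0)$. The norms of the increments of $z^k$ are nonincreasing, and their squares sum to at most $\|z\|^2$. Thus (2.3) gives
$$y_g^n=T\psi-S\lambda^{n-1}-S(z^n-z^{n-1})=T\psi-S\lambda^{n-1}+O(n^{-1/2})$$
in $H$, uniformly on $K$. By (4.12),
$$\mathcal J_n(g)\ge Q(\psi)+\tfrac\alpha2\|g-t\|^2-O(n^{-1/2}).$$

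As $n\to\infty$, we have $\omega\to0$ and $\mathcal J_n(\mu)\to Q(\psi)$. Hence
$$\sup\{X:g\in K,\ E(g)\le1/n\}\to0.\tag{4.22}$$
By (4.10), Step 5 applies to all these $g$ when $n$ is large. If $E(g)>1/n$, the lower bound holds after decreasing $c_n'$, because $\|R\xi\|^2+\|e\|^2$ is bounded on $K$. ∎

**Corollary 6.** *Let $\rho,g_0>0$. Under (S), there is a smooth load for which Theorem 5 applies for all sufficiently small $\varepsilon$. One can arrange $n_0=3$ in either of the following cases:*

1. *$\rho\le10^{-5}\sigma_1$;*
2. *$\Omega$ is the unit ball of $\mathbb R^3$, $\Gamma_0=\emptyset$, and $\rho$ is arbitrary.*

*In the second case, $g^\dagger\in F$ and $u_d\ne0$ a.e.*

**Proof.** Take an eigenfunction $\psi$ with $\sigma\ge9\rho$ and $2\|\psi\|\le g_0$. Choose a smooth $u\in V$ with $u=\psi/\rho$ and $\partial_\nu u=-\psi$ on $\Gamma_f$. The load $f=-\Delta u+u$ produces the first iterate $\psi$. Case 1 follows from (4.10), since $\|S\|=\rho/\sigma_1$.

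In case 2, take $\psi$ proportional to $\operatorname{Re}(x_1+ix_2)^k$. We claim that $\theta(\infty)\to0$ as $k\to\infty$. By scaling, we must bound $\|ct\mathbf 1_{\{Sw>ct\}}\|$ uniformly for $c>0$ and $\|w\|=1$.

Fix $\eta\in(0,1)$. The set $\{ct\le\eta\}$ contributes at most $\eta|\Gamma|^{1/2}$. The remainder contributes at most $\|\mathbf 1_ZS\|$, where
$$Z=\{\eta<ct<1/\eta\}\cup\{Sw>1/\eta\}.$$
The second set has measure at most $\|S\|^2\eta^2$. In spherical coordinates, $t$ is proportional to $\sin^k\vartheta\,|\cos k\varphi|$. For each $\varphi$, the first set confines $\log\sin\vartheta$ to an interval of length $2\log(1/\eta)/k$. Its measure therefore tends to zero, uniformly in $c$. Let $k\to\infty$ and then $\eta\to0$. Compactness of $S$ proves the claim. ∎

## 5. The Benchmark Geometry and a Sharp Lower Bound

We now take the square used in [11], which goes back to Stadler [16]:
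$$\Omega=(0,1)^2,\qquad\Gamma_f=[0,1]\times\{0,1\}.$$
The Steklov eigenfunctions equal $\sin(j\pi x_1)$ on one side and $\pm\sin(j\pi x_1)$ on the other. Their eigenvalues are $\varkappa_j\tanh(\varkappa_j/2)$ and $\varkappa_j\coth(\varkappa_j/2)$, where $\varkappa_j=(1+j^2\pi^2)^{1/2}$. In particular, $\|R\xi\|$ is equivalent to the norm of $\xi$ in $H^{-1}=(H_0^1(\Gamma_f))'$.

Let $f$ be a positive multiple of $\sin(k\pi x_1)$, small enough that $2\|\psi\|\le g_0$. By separation of variables, $\psi$ is an eigenfunction with $\sigma=\varkappa_k\tanh(\varkappa_k/2)$. Define $g^\dagger$ and $u_d$ as in Theorem 5.

**Proposition 7.** *For these data, parts 1 and 2 of Theorem 5 hold whenever $9\rho\le\sigma\le\varepsilon^{-1/2}$. In particular, they hold for the values $\rho=100$ and $\varepsilon=10^{-6}$ of [11], with $k=300$.*

**Proof.** We need only recover (4.21) for large $n$ and $E(g)\le1/n$. Below, $o(1)$ refers to $n\to\infty$, uniformly over such $g$. Constants do not depend on $n$. We already know that $\omega=o(1)$ and $N\le X=o(1)$.

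Rounding $v$ to the nearer of $\pm\omega t$ gives $\xi=\xi_0+\xi_1$, with $|\xi_0|\le2\omega t$ and $|\xi_1|=e$. Put $W=R\xi_0$.

The eigenvalues of $R$ are $\rho/(j\pi)+O(j^{-2})$. So, up to a bounded operator $H\to C^1$, the operator $R$ acts on each side by convolving the odd 2-periodic extension with $\mathcal K(x)=-\frac\rho\pi\log|\sin(\pi x/2)|$. For $|x|\le1$,
$$\int_{-1}^1|\mathcal K(y-x)-\mathcal K(y)|\,|y|\,dy\le C|x|.$$
It suffices to check this for $|x|\le\frac14$. The region $|y|\le2|x|$ contributes $O(x^2)$, and elsewhere the difference of kernels is at most $C|x|/|y|$.

Let $x_0$ be one of the finitely many zeros of $t$. Since $|\xi_0(y)|\le C\omega|y-x_0|$, we obtain on the side containing $x_0$
$$|W(x_0)|\le C\omega,\qquad|W(x)-W(x_0)|\le C\omega|x-x_0|.$$
The zeros of $\psi$ are simple. For small $\omega$, the set $\{t<60|W|\}$ is therefore covered by the intervals $|x-x_0|\le C|W(x_0)|$. Also $|W|\ge\frac12|W(x_0)|$ on an interval of length $c|W(x_0)|/\omega$. Hence
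$$\|t\mathbf 1_{\{t<60|W|\}}\|^2\le C\sum_{x_0}|W(x_0)|^3\le C\omega\|W\|^2.$$

By (4.16), the rest of $Z_n$ lies in $\{Sw>t\}$, where $w=60|W|+420(e+t\mathbf 1_{Z_n})$ has norm $o(1)$. So (4.10) gives $N\le o(1)(\|W\|+\|e\|+N)$. Since $\|W\|\le\|R\xi\|+\|e\|$, estimate (4.17) yields $N\le o(1)(\|Y\|+\|e\|)$. Now (4.20) implies (4.21).

For $k=300$ we have $942<\sigma<943$, which lies in the required range $[900,1000]$. ∎

The set $F$ requires $H^1$-regularity but imposes no bound on the derivative. The next result measures exactly what such a bound costs.

**Theorem 8.** *In the setting of Proposition 7, fix $n=3$ or $n\ge n_0$. There are $c,C>0$, depending on $n$ and the data, such that for all large $M$,*
$$\frac cM\le\inf_{g\in F,\ \|g'\|\le M}\mathcal J_n(g)-\inf_F\mathcal J_n\le\frac CM.$$

**Proof.** *Upper bound.* For small $\tau>0$, choose a $\tau$-periodic continuous function $b$ with mean $m$. Let it equal $\pm1$ except on two intervals of length $\tau^3$ per period, on which it is affine. Then $g=(1+\omega b)t\in F$, and
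$$\|g'\|\le C\tau^{-2},\qquad\|e\|^2\le C\tau^2.$$
The function $b-m$ has a primitive of size $O(\tau)$. Since $\xi=\omega\psi(b-m)$, integration by parts gives $\|\xi\|_{H^{-1}}\le C\tau$. Take $\tau^2=C/M$ and apply (4.11).

*Lower bound.* Let $g\in F$ satisfy $\|g'\|\le M$, and write $E=E(g)$. Choose an open interval $U$ on whose closure $\psi>0$, and put $b=v/(\omega t)$ there. By (4.11),
$$\big\||b|-1\big\|_{L^2(U)}+\|b-m\|_{H^{-1}(U)}\le C\sqrt E,\qquad\|b'\|_{L^2(U)}\le CM.$$
Set $\hat b=P_1(2b)$. Both $|\hat b-b|$ and $1-|\hat b|$ are at most $\big||b|-1\big|$. The derivative of $\hat b$ vanishes a.e. outside $\{|b|<\frac12\}$, a set of measure at most $CE$. Thus $\|\hat b'\|_{L^1(U)}\le CM\sqrt E$.

Fix a nonzero $0\le\zeta\in C_c^\infty(U)$. Let $\hat b_\tau$ be a mollification of $\hat b$ at a small scale $\tau$. On the support of $\zeta$,
$$\|\hat b-\hat b_\tau\|_{L^1}\le C\tau M\sqrt E,\qquad|\hat b_\tau|\le1,\qquad|\hat b_\tau'|\le C/\tau.$$
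Therefore
$$\begin{aligned}(1-|m|)\int\zeta-C\sqrt E&\le\int\zeta(\hat b-m)\hat b\\&=\int\zeta(\hat b-m)(\hat b-\hat b_\tau)+\int\zeta(\hat b-b)\hat b_\tau+\int\zeta(b-m)\hat b_\tau\\&\le C\sqrt E\,(\tau M+1+\tau^{-1}).\end{aligned}$$
The choice $\tau=M^{-1/2}$ gives $E\ge c/M$. ∎

## 6. Conclusion

For ADMM started at zero, and on the closed admissible set, the existence statement of [11] holds for all data exactly when $n\le2$. At greater depth its valid replacement is the relaxation of Theorem 1. In the ball example of Corollary 6 and in Proposition 7, the data are noise-free and satisfy the identifiability hypothesis of [11]. The exact regularized problem has a unique solution in $F$, yet the sequence of minimizers to which the convergence theorem of [11] refers does not exist.

These examples do not obstruct the convergence of approximate minimizers. Step 6 of Theorem 5 shows that they converge there, and the oscillation amplitude $\omega$ decays geometrically in $n$. We make no claim about the particular load used in the experiment of [11], which recovers a constant coefficient. The bound of $n-1$ atoms is attained for $n=3$; we do not know whether it is attained for $n\ge4$.

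## Appendix. Young Measures

A bounded sequence $g_i\ge0$ in $H$ *generates* $\mu$ if $\Phi(\cdot,g_i)\rightharpoonup\bar\Phi$ in $H$ for every Carathéodory function satisfying $|\Phi(x,\gamma)|\le w(x)+C\gamma$ with $w\in H$. We use the following facts; see [2] and [14, Chapters 6 and 7].

**(Y1)** Every bounded nonnegative sequence in $H$ has a subsequence generating some $\mu$, and $\|\mu\|\le\liminf\|g_i\|$ along it.

**(Y2)** Every Young measure $\mu$ is generated by a nonnegative sequence with $\|g_i\|\to\|\mu\|$.
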